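# Sharp Asymptotics of Uncoded Resource Pooling in Content Delivery Systems with Zipf Parameter below One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the content delivery system of Reddy, Moharir and Karamchandani. A central server with $n$ files is assisted by $m=n/c$ caches. Each cache stores $k$ files' worth of data and serves at most $a$ requests and one unit of data. A batch of $\rho m$ independent requests arrives, where $\rho<1$ and popularity is Zipf with parameter $\beta\in[0,1)$. The known bounds on the optimal uncoded server rate have exponents of different orders, $ak$ and $ak\ln(ak)$.

We close this gap for integers $a,k$ with $ak\to\infty$ and $ak\le n^{\delta}$, where $\delta>0$ is a small constant. For $k>2c$ we determine the optimal expected rate up to a factor $1+o(1)$. It is the sum of all but the $mk$ largest of an explicit family of binomial tail probabilities. This gives a sharp threshold, of order $\ln n/\ln\ln n$, for the rate to vanish. For $c<k\le 2c$ we determine the exponent with its leading constant. For $k=c$ and $\beta>0$ the rate decays only polynomially in $a$.

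## I. Introduction

Video-on-demand providers install small caches near their users to relieve the link to a central server. Such a cache is limited both in what it stores and in how many users it serves at once. *Resource pooling*, in which several caches deliver different parts of one requested file, can ease the second limitation.

Reddy, Moharir and Karamchandani [1] introduced a model to quantify this benefit. For Zipf parameter $\beta\in(1,2)$ they give bounds of matching order. For $\beta\in[0,1)$, where pooling matters most, their Theorem 1 places the optimal expected uncoded rate between

$$\Omega\big(ne^{-c_2ak\ln(ak)}\big)\quad\text{and}\quad \mathrm O\big(nke^{-c_1ak}\big) \tag{1}$$

when $k\ge c$. Here $c_1$ and $c_2$ are positive constants. They conclude that $ak$ of order $\ln n$ makes the rate vanish, and that $ak=\mathrm O((\ln n)^{\alpha})$ with $\alpha<1$ does not.

We determine the true behavior when $ak$ grows and is at most a small power of $n$. The answer depends on $\kappa=k/c$, the average number of copies of a file.

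- When $\kappa>2$, a good placement removes almost all interference between files. The server is needed essentially only when a single file has more requests than its own copies can serve. The exponent then has order $ak\ln(ak)$.
- When $1<\kappa<2$, much of the catalog has one copy and the loss comes from overloaded caches. The exponent then has order $a$.

Thus neither bound in (1) has the right exponent in general.

## II. Related Work

The closest work is [1], which extends the model without pooling of [2]. Its upper bound uses replication proportional to popularity and bounds the load of each cache separately. For $a=1$, the follow-up [3] shows that total memory $3n\ln m$ makes the rate vanish. We keep the model of [1], and our converse for $\kappa>2$ starts from its observation that a bit with $j$ copies can reach at most $aj$ users.

Leconte, Lelarge and Massoulié [4] compute the limiting efficiency of maximum matching on random placements without pooling. They show that the inefficiency is exponentially small in the storage size and that the best replication differs markedly from the proportional one. Their mean-field analysis of random routing [5] also leads to nearly uniform replication. These works analyze specified random placement models. We optimize over all uncoded placements, allow pooling, and let the storage grow with the system.

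Aktaş and Soljanin [8] study equal replication with i.i.d. demands. They show that logarithmically many copies suffice for several designs.

Several of our tools are known. Allocating copies by the largest tail probabilities is the max-percentile principle of Rochman, Levy and Brosh [6]. Striping a file over a group of peers appears in [7]. Union bounds over overloaded sets are standard in parallel disk scheduling [9] and hypergraph orientation [10]. Our edge switchings follow Erdős and Sachs [11] and McKay [12].

Sections III–V give the setting, notation and preliminaries. Section VI states the results, Section VII concludes, and Section VIII contains the proofs.

## III. Setting

The catalog has $n=cm$ divisible files of unit size. Placement precedes the requests. As in [1], neither placement nor delivery uses coding.

### A. Storage Model

The server holds every file. Each of the $m$ caches holds at most $k$ units, made up of arbitrary parts of files.

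### B. Request Model

There are $r=\rho m$ independent requests, and each is for File $i$ with probability $p_i\propto i^{-\beta}$. We write $B_i$ for the number of requests for File $i$, and call $\lambda_i=rp_i$ its *rate*.

### C. Service Model

A cache takes part in at most $a$ requests and sends at most one unit in total. Data sent to different users is counted separately. Any number of caches may contribute to a request. The server supplies whatever is missing, and one transmission of a bit reaches every user who needs it.

### D. Goal

Let $R$ be the amount of data that the server transmits, and let $R^*$ be this amount under a policy minimizing $\mathbb E[R]$. We seek $\mathbb E[R^*]$ as $n\to\infty$.

**Assumption 1.** The parameters $c>0$, $\rho\in(0,1)$ and $\beta\in[0,1)$ are fixed. The positive integers $a,k$ satisfy $ak\to\infty$ and $ak\le n^\delta$, where $\delta=\delta(c,\rho,\beta)>0$ is sufficiently small. Either $k$ is constant or $k\to\infty$.

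Every sequence of integers $k$ has a subsequence of one of these two kinds. For $k<c$ the rate is $\Theta(n)$ by [1], so we take $k\ge c$.

### E. Contributions

Under Assumption 1, Theorem 1 gives $\mathbb E[R^*]$ up to a factor $1+o(1)$ when $\kappa>2$, and also when $\kappa=2$ and $\beta=0$. Theorem 2 gives the rate of decay in every remaining case. Corollary 1 turns these results into sharp thresholds.

## IV. Notations

| Symbol | Meaning |
|---|---|
| $M=mk$ | total memory |
| $\kappa=M/n=k/c$ | average number of copies |
| $D=a\kappa$ | number of requests that $\kappa$ copies can serve |
| $d$ | $\lfloor\kappa\rfloor$ if $\beta=0$, and $\lceil\kappa\rceil-1$ if $\beta>0$ |
| $\pi_i(j)$ | $\mathbb P(B_i>aj)$, for integers $j\ge0$ |
| $I(x)$ | $x-1-\ln x$, for $0<x\le1$ |

For a set $S$, we write $B(S)$ and $\lambda(S)$ for its total demand and total rate. Inequalities are asserted for all large $n$.

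## V. Preliminaries

**Lemma 1.** Let $X\sim\mathrm{Bin}(r,\lambda/r)$ and let $t\ge1$ be an integer.

(a) For real $x\ge\lambda$, $\ \mathbb P(X\ge x)\le e^{-xI(\lambda/x)}\le(e\lambda/x)^x$.

(b) If $\lambda\le t=o(\sqrt r)$, then $\mathbb P(X=t)=(1+o(1))e^{-\lambda}\lambda^t/t!$, and
$$\mathbb P(X\ge t)\ge \frac{e^{-tI(\lambda/t)}}{3\sqrt t}\ge\frac{(\lambda/t)^t}{3\sqrt t}.$$

(c) $\mathbb P(X\ge t+1)\le\frac{\lambda}{t+1}\mathbb P(X\ge t)$.

(d) If $X'\sim\mathrm{Bin}(r,\theta\lambda/r)$ with $\theta\le1$, then $\mathbb P(X'\ge t)\ge\theta^t\,\mathbb P(X\ge t)$.

*Proof.* Part (a) is the Chernoff bound. Part (b) follows from the binomial formula and $t!\le e\sqrt t(t/e)^t$. For (c), use $\mathbb E[X;X\ge t+1]=\lambda\,\mathbb P(\mathrm{Bin}(r-1,\lambda/r)\ge t)$. For (d), retain each success independently with probability $\theta$. ∎

In particular, if $j=\Theta(\kappa)$ is a positive integer and $\lambda_i=D^{\xi+o(1)}$ with $0\le\xi<1$, then

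$$\pi_i(j)=\exp\big(-(1-\xi+o(1))\,aj\ln D\big). \tag{2}$$

The Zipf law gives $\lambda_i=\lambda_n(n/i)^\beta$ with $\lambda_n\to(1-\beta)\rho/c$. The $\theta n$ most popular files have total rate $(\theta^{1-\beta}+o(1))r$. If $\beta>0$, $\Lambda\to\infty$ and $\Lambda=\mathrm O(D)$, then

$$\#\{i:\lambda_i>\Lambda\}=\Theta(n\Lambda^{-1/\beta}),\qquad \sum_{i:\lambda_i>\Lambda}\lceil\lambda_i/\Lambda\rceil=\mathrm O(n\Lambda^{-1/\beta}). \tag{3}$$

We also use two standard facts. In a graph of maximum degree $\Delta$, a vertex lies in at most $(e\Delta)^j$ connected sets of size $j$. If weights are dealt cyclically into bins in decreasing order, each bin receives at most the average plus the largest weight.

## VI. Main Results and Discussion

All our policies share the following structure.

**Pools.** Divide the caches into $q=\lfloor m/a\rfloor$ *pools*, each of $a$ or $a+1$ caches. Fewer than $a$ pools have the larger size. A pool stores a file by giving an equal piece to each of its caches. It therefore has $ak$ or $(a+1)k$ *slots* for files, and it can serve any $a$ requests for files that it stores. There are $M$ slots in all.

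**Items.** Given a level $\Lambda$, replace each file with $\lambda_i>\Lambda$ by $\lceil\lambda_i/\Lambda\rceil$ *clones*. Each request for that file is sent to a uniformly chosen clone. The clones and the remaining files are called *items*. Their demands are multinomial and their rates are at most $\Lambda$. Item $\alpha$ is stored in $d_\alpha$ distinct pools, chosen by Lemma 2 below.

**Service policy.** For a set $S$ of items, let $N(S)$ be the set of pools storing a member of $S$. Call $S$ a *violator* if $B(S)>a|N(S)|$. While the remaining items contain a violator, remove an inclusion-minimal one and have the server send the corresponding files. By Hall's theorem, the pools can serve all the other requests.

### A. At least two copies per file

Arrange the numbers $\pi_i(j)$, for $1\le i\le n$ and $j\ge0$, as $\sigma_1\ge\sigma_2\ge\cdots$. Put

$$L=\sum_{\ell>M}\sigma_\ell .$$

Our policy essentially spends one copy on each of the $M$ largest terms, after setting aside a little memory for clones.

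**Theorem 1.** Suppose Assumption 1 holds and $d\ge2$. Equivalently, either $\kappa>2$, or $\kappa=2$ and $\beta=0$.

(a) There is an uncoded policy with $\mathbb E[R]\le(1+o(1))L$.

(b) Every uncoded policy has $\mathbb E[R]\ge(1-o(1))L$.

(c) $L=n\exp\big(-(1+o(1))\,ad\ln(ak)\big)$.

**Remark 1.** For $\beta=0$ and constant $k$, the theorem and Lemma 1(b),(c) give
$$\mathbb E[R^*]=(1+o(1))\,(d+1-\kappa)\,n\,e^{-\rho/c}\frac{(\rho/c)^{ad+1}}{(ad+1)!}.$$
For $k\to\infty$, the exponent is $(1+o(1))(ak/c)\ln(ak)$ for every $\rho$ and $\beta$ allowed by Assumption 1. For constant $k$, the exponent depends on the integer $d$, so the product $ak$ alone does not determine it.

### B. Between one and two copies per file

**Theorem 2.** Suppose Assumption 1 holds and $k$ is constant.

(a) If $\kappa=1$ and $\beta>0$, then $\mathbb E[R^*]=\Theta(na^{-1/\beta})$.

(b) If $1<\kappa<2$, or if $\kappa=1$ and $\beta=0$, then
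$$\mathbb E[R^*]=n\exp\big(-(1+o(1))\,aI(\nu)\big),\qquad \nu=\rho\big(1-(\kappa-1)^{1-\beta}\big).$$

(c) If $\kappa=2$ and $\beta>0$, then
$$\mathbb E[R^*]=n\exp\big(-(\tau+o(1))\,a\ln a\big),\qquad \tau=\min\Big\{1,\frac{2}{1+2\beta}\Big\}.$$

**Remark 2.** Part (a) shows that the endpoint $k=c$ must be excluded from the upper bound in (1) when $\beta>0$. The proof in [1] treats $k-c=\Theta(1)$ and does not cover that endpoint.

**Corollary 1.** Suppose Assumption 1 holds, and fix $\epsilon>0$.

1. In the setting of Theorem 1, $\mathbb E[R^*]\to0$ if $ad\ge(1+\epsilon)\frac{\ln n}{\ln\ln n}$, and $\mathbb E[R^*]\to\infty$ if $ad\le(1-\epsilon)\frac{\ln n}{\ln\ln n}$.
2. In the setting of Theorem 2(b), $\mathbb E[R^*]\to0$ if $a\ge(1+\epsilon)\frac{\ln n}{I(\nu)}$, and $\mathbb E[R^*]\to\infty$ if $a\le(1-\epsilon)\frac{\ln n}{I(\nu)}$.

Both statements follow by substitution. For $a=1$, the total memory needed for a vanishing rate is $(1+o(1))n\ln n/\ln\ln n$, compared with the sufficient amount $3n\ln m$ in [3].

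## VII. Conclusions and Future Work

Under Assumption 1 we have found the decay of the optimal uncoded rate for every $k\ge c$, and its asymptotic value for $k>2c$. Our placement is obtained by the probabilistic method, and an explicit construction would be useful. We have not determined the prefactors in Theorem 2, nor treated $\beta=1$ or coded placement.

## VIII. Proofs

### A. A placement with few local conflicts

A set $U$ of pools *encloses* an item if all copies of the item lie in $U$. Write $E(U)$ for the set of enclosed items. Call $U$ *overloaded* if $B(E(U))>a|U|$, which forces $|U|<r/a$. Call $U$ *small* if $|U|<r/a$ and, in the case $\kappa\le\ln^2D$, also $|U|\le D^{-3}q$.

Fix $C\ge2$ and $\gamma<1$. Consider at most $2n$ items, each of rate at most $D^\gamma$, with $\sum d_\alpha\le M$. Each item is of one of two types.

- A *replicated* item has $\max\{2,\kappa/C\}\le d_\alpha\le C\kappa$.
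- A *single* item has $d_\alpha=1$ and rate $\mathrm O(1)$. There are at most $(1-1/C)M$ of these.

Deal the single items cyclically to the pools in decreasing order of rate. Their total rate in any pool is then at most

$$\mu a:=\lambda(\text{single items})/q+\mathrm O(1). \tag{4}$$

**Lemma 2.** There is $K=K(C,\rho)$ with the following property. For every fixed integer $g\ge1$, if $\delta$ is small enough, the replicated items can be placed so that:

(P1) The item–pool incidence graph has no multiple edge and no cycle of length at most $2g$.

(P2) Every small set $U$ encloses at most $K|U|/\kappa$ replicated items.

(P3) With probability at least $1-e^{-\sqrt n}$ over the requests, every overloaded set is small.

*Proof.* Let $M'=\Omega(M)$ be the number of slots left free by the single items. Add dummy items with one copy and no requests until there are $M'$ copies to place. A *configuration* is a bijection from these copies to the free slots. It defines a bipartite multigraph with degrees $\mathrm O(D)$. Call it *good* if it has no cycle of length at most $2g$, counting a double edge as a cycle of length two.

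*Step 1: good configurations exist.* Call two edges *far* if every endpoint of one is at distance more than $2g$ from every endpoint of the other. Each edge is far from all but at most $Q=D^{\mathrm O(g)}=o(M')$ edges.

Switch two far edges $\alpha v,\alpha'v'$ to $\alpha v',\alpha'v$, and consider a new cycle of length at most $2g$. By the distance condition it uses both new edges. For the same reason, the rest of it consists of an $\alpha$–$v$ path and an $\alpha'$–$v'$ path. Its length is therefore the sum of the lengths of two cycles of the old graph.

Hence such a switch preserves goodness. Now take a configuration of largest girth and, subject to that, with fewest shortest cycles. If it were not good, switching an edge of a shortest cycle with a far edge would improve it. So it is good.

*Step 2: a probability bound.* Choose a good configuration uniformly at random. Let $A$ be a set of copies and $Z$ a set of free slots. We claim that

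$$\mathbb P(A\text{ is mapped into }Z)\le\Big(\frac{|Z|}{M'-Q}\Big)^{|A|}. \tag{5}$$

Let $G_A$ count the good configurations that map $A$ into $Z$. Fix $\chi\in A$ and put $A'=A\setminus\{\chi\}$. In a configuration counted by $G_A$, we can switch $\chi$ with a far copy outside $Z$ in at least $M'-|Z|-Q$ ways. The result is counted by $G_{A'}-G_A$, and each result arises in at most $|Z|$ ways. Thus
$$G_A(M'-|Z|-Q)\le(G_{A'}-G_A)|Z|,$$
and (5) follows by induction on $|A|$.

There is $f\ge ak/(2C)$ such that each pool has $f$ or $f+1$ free slots, plus $k$ more if it is one of the larger pools. So $u$ pools have at most $(f+1)u+ak$ free slots, while $M'\ge fq$. Put $x=u/q$ and $d_*=\max\{2,\lceil\kappa/C\rceil\}$. By (5), for $|U|=u<r/a$ and any set $S$ of replicated items,

$$\mathbb P(S\subseteq E(U))\le y^{d_*|S|},\qquad y=(1+o(1))\frac{u+2C}{q}\le\min\{C_1x,\bar\rho\}. \tag{6}$$

Here $C_1=2C+2$ and $\bar\rho=(1+\rho)/2$.

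*Step 3: property (P2).* Let $K_0\ge4$ be a constant and put $j=\lceil K_0u/d_*\rceil$. We have $u\le d_*j/K_0$ and $2en/j\le C_2D/x$ for a constant $C_2$. The probability that some set of $u$ pools encloses $j$ replicated items is therefore at most

$$\binom qu\binom{2n}{j}y^{d_*j}\le\phi^{\,d_*j},\qquad \phi=(e/x)^{1/K_0}(C_2D/x)^{1/d_*}\,y .$$

If $\kappa\le\ln^2D$, a small set has $x\le D^{-3}$. Then $\phi=\mathrm O(D^{1/2}x^{1/4})=o(1)$.

If $\kappa>\ln^2D$, then $(C_2D)^{1/d_*}\to1$. Using $y\le(C_1x)^\eta\bar\rho^{1-\eta}$ with $\eta=1/K_0+1/d_*$ gives
$$\phi\le(1+o(1))(eC_1/\bar\rho)^{1/K_0}\bar\rho .$$

For large enough $K_0=K_0(C,\rho)$, both cases give $\phi^{d_*j}\le\bar\rho^{K_0u/2}\le4^{-u}$. Summing over $u$, property (P2) holds with $K=CK_0$ with probability at least $2/3$.

*Step 4: property (P3).* There is nothing to prove unless $\kappa\le\ln^2D$, in which case $a\ge D/\ln^2D$. Fix $U$ with $D^{-3}q<u<r/a$, so that $y=(1+o(1))x$. Let $\theta=D^{-\gamma}/\ln D$. Given the placement,

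$$\mathbb E(1+\theta)^{B(E(U))}\le e^{\theta\lambda(E(U))}\le e^{\theta\mu au}\prod_{\alpha\text{ replicated}}\Big(1+\mathbf 1_{\alpha\in E(U)}\big(e^{\theta\lambda_\alpha}-1\big)\Big).$$

Expand the product and average over placements using (6). Since $\theta\lambda_\alpha=o(1)$ and $y^{d_*}\le(1+o(1))x$, equation (4) bounds the result by

$$\exp\Big(\theta\mu au+(1+o(1))\,\theta x\,\lambda(\text{replicated items})\Big)\le e^{(\rho+o(1))\theta au}.$$

By Markov's inequality, $U$ is overloaded with probability at most $e^{-(1-\rho-o(1))\theta au}$. There are at most $(eD^3)^u$ choices of $U$, and $\theta a\ge D^{1-\gamma}/\ln^3D$. The probability that any such set is overloaded is thus at most
$$\sum_{u>D^{-3}q}e^{-u}\le\tfrac12e^{-\sqrt n}.$$
So (P3) fails for at most half of the good configurations. Some good configuration therefore satisfies both (P2) and (P3). ∎

**Proposition 1.** Suppose all items are replicated, and put $\pi_\alpha=\mathbb P(B_\alpha>ad_\alpha)$. There is a placement for which our service policy has
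$$\mathbb E[R]\le(1+o(1))\sum_\alpha\pi_\alpha+nD^{-2D}.$$

*Proof.* Apply Lemma 2 with $g=\lceil6K/(1-\gamma)\rceil$. Join two items if they share a pool. This graph has degrees $\mathrm O(D^2)$, and every minimal violator is connected in it. The rate $R$ is at most the sum of the sizes of the minimal violators.

Violators of size one contribute $\sum\pi_\alpha$ in expectation. The exceptional event in (P3) contributes at most $2ne^{-\sqrt n}$.

*Sizes $j>g$.* If $S$ is a violator, then $N(S)$ is overloaded. Outside the exceptional event, $N(S)$ is therefore small. Then (P2) gives $|N(S)|\ge\kappa j/K$, so $B(S)>Dj/K$. Since $\lambda(S)\le jD^\gamma$, Lemma 1(a) bounds the contribution by

$$\sum_{j>g}2nj\,D^{\mathrm O(j)}\big(eKD^{\gamma-1}\big)^{Dj/K}\le nD^{-3D}.$$

*Sizes $2\le j\le g$.* By (P1), a connected set $S$ and its pools form a tree. Hence $|N(S)|=\sum_Sd_\alpha-j+1$. If $S$ is a minimal violator with demands $b_\alpha$, then
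$$b_\alpha\le ad_\alpha\ \text{ for all }\alpha\in S,\qquad \sum_S(ad_\alpha-b_\alpha)<a(j-1).$$
Since every $d_\alpha\ge2$, it follows that

$$\sum_S\frac{b_\alpha}{ad_\alpha}\ge j-\frac{j-1}2\ge\frac32 .$$

With $t_\alpha=ad_\alpha+1=\Theta(D)$, we get $\sum_Sb_\alpha/t_\alpha\ge4/3$. By the multinomial formula and Lemma 1(b), this demand vector has probability at most

$$\prod_S\frac{\lambda_\alpha^{b_\alpha}}{b_\alpha!}\le\prod_Se^{t_\alpha}\Big(\frac{\lambda_\alpha}{t_\alpha}\Big)^{b_\alpha}\le e^{\mathrm O(D)}\prod_S\pi_\alpha^{b_\alpha/t_\alpha}\le e^{\mathrm O(D)}\max_S\pi_\alpha^{4/3}.$$

Each item lies in $D^{\mathrm O(1)}$ such sets, and each set has $D^{\mathrm O(1)}$ such demand vectors. The contribution is thus at most $e^{\mathrm O(D)}\sum\pi_\alpha^{4/3}$. This is $o(\sum\pi_\alpha)$, because Lemma 1(a) gives $\pi_\alpha\le e^{-\Omega(D\ln D)}$ uniformly. ∎

### B. Proof of Theorem 1

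Set

$$\gamma=\frac{1+\beta}2,\qquad J=\Big\lceil\frac{4\kappa}{1-\gamma}\Big\rceil,\qquad w_i=\lceil\lambda_i/D^\gamma\rceil,\qquad T=ad\ln D.$$

Note that $2\kappa/3\le d\le\kappa$. Call File $i$ *light* if $w_i=1$ and *heavy* otherwise. Let $h=J\sum_{i\text{ heavy}}w_i$ be the memory reserved for clones. If $\beta=0$, then $h=0$. If $\beta>0$, then (3) gives
$$0<h=\mathrm O(\kappa nD^{-\gamma/\beta})=o(n).$$

For $j\ge w_iJ$, Lemma 1(a) gives $\pi_i(j)\le D^{-(1-\gamma)aj}$. Consequently

$$\sum_{j\ge w_iJ}\pi_i(j)\le2D^{-4D}\quad\text{for every }i. \tag{7}$$

Order the pairs $(i,j)$ by decreasing $\pi_i(j)$, breaking ties by smaller $j$ and then by smaller $i$. Let $\mathcal A$ consist of the first $M-h$ pairs, and put $s=\sigma_{M-h+1}$. Pairs in $\mathcal A$ have value at least $s$, and all other pairs have value at most $s$. The set $\mathcal A$ is closed under decreasing either coordinate. Let
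$$d_i=\#\{j:(i,j)\in\mathcal A\},\qquad n_j=\#\{i:(i,j)\in\mathcal A\}.$$

The next lemma shows that reserving the memory $h$ has a negligible cost.

**Lemma 3.** We have $s=e^{-(1+o(1))T}$, $\ L=ne^{-(1+o(1))T}$ and $hs=o(L)$. Moreover, $\max\{2,\kappa/2\}\le d_i\le J$ for every light file.

*Proof.* First let $\beta=0$. Then $d_i\in\{d,d+1\}$, $s=\pi_1(d)$, and
$$L=(d+1-\kappa)n\pi_1(d)+n\sum_{j>d}\pi_1(j).$$
The claims follow from (2) and (7). For the lower bound on $L$, use the first term if $k$ is constant, and the term $j=d+1$ if $k\to\infty$.

Now let $\beta>0$.

*The value of $s$.* Since $|\mathcal A|<(d+1)n$, the pair $(n,d)$ is not in $\mathcal A$. Hence $s\ge\pi_n(d)=e^{-(1+o(1))T}$. By (7), it follows that $d_i\le w_iJ$ for every $i$.

Fix a small $\epsilon>0$ and put $i_0=\lceil\epsilon n\rceil$. Then $M-h\le h+i_0J+nd_{i_0}$, so
$$d_{i_0}\ge\kappa-\epsilon J-o(1).$$
If $k$ is constant, choose $\epsilon$ so that this exceeds $d$. Then $n_d\ge\epsilon n$ and $s\le\pi_{i_0}(d)=e^{-(1+o(1))T}$. If $k\to\infty$, then $s\le\pi_{i_0}(d_{i_0}-1)\le e^{-(1-\mathrm O(\epsilon)-o(1))T}$, with $\epsilon$ arbitrary. This proves the estimate for $s$.

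By (2), $\pi_n(\lfloor0.9d\rfloor)>s$. Thus $d_i\ge\lfloor0.9d\rfloor+1\ge\max\{2,\kappa/2\}$.

*Many omitted terms are comparable to $s$.* Let $j\le J$ and $n_j<i\le\min\{n,n_j(1+1/D)\}$. By Lemma 1(d),
$$\pi_i(j)\ge(1+1/D)^{-(aJ+1)}\pi_{n_j}(j)=\Omega(s).$$
The number of these pairs is
$$H=\sum_{j\le J}\min\{\lfloor n_j/D\rfloor,\ n-n_j\}.$$
None of them lies in $\mathcal A$, so at most $h$ of them are among the first $M$ pairs. Therefore $L\ge(H-h)\,\Omega(s)$. We claim that $h=o(H)$ and $H\ge nD^{-\mathrm O(1)}$.

Suppose first that $k$ is constant. By (2), $n_j=n$ for $j<d$. Since $|\mathcal A|\le(d+1)n$, we get $n-n_d\ge n_{d+1}$. As $d\ge2$, we have $\frac35(d+1)<d$. So (2) gives $\pi_i(d+1)>s$ whenever $\lambda_i\ge D^{2/5}$, and (3) gives $n_{d+1}=\Omega(nD^{-2/(5\beta)})$. The term $j=d$ alone yields
$$H=\Omega\big(n\min\{D^{-1},D^{-2/(5\beta)}\}\big).$$
The claim follows because $\gamma>\max\{\beta,2/5\}$.

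Suppose next that $k\to\infty$, and put $\xi=(\gamma-\beta)/2$. Consider the $\Omega(\kappa)$ integers $j$ with $(1+\xi/2)d\le j\le(1+\xi)d$. For each of them, (2) gives $\pi_{\lceil n/2\rceil}(j)<s$, so $n_j\le n/2$. It also gives $\pi_i(j)\ge e^{-(1-\xi^2+o(1))T}>s$ whenever $\lambda_i\ge D^\xi$, so $n_j=\Omega(nD^{-\xi/\beta})$. Hence
$$H=\Omega(\kappa nD^{-1-\xi/\beta}),\qquad h=\mathrm O(\kappa nD^{-1-2\xi/\beta}),$$
and the claim follows again.

We conclude that $hs=o(L)$ and $L\ge nD^{-\mathrm O(1)}s$. Finally, (7) gives $L\le(nJ+h)s+2nD^{-4D}$. ∎

*Proof of Theorem 1(c).* This is Lemma 3, since $\ln D=(1+o(1))\ln(ak)$. Because $T\le D\ln D$, we also have $nD^{-2D}=o(L)$. ∎

*Proof of Theorem 1(a).* Clone at level $\Lambda=D^\gamma$. Give light File $i$ exactly $d_i$ copies, and give each clone $J$ copies. This uses at most $(M-h)+h=M$ slots. By Lemma 3, Proposition 1 applies with $C=1+4/(1-\gamma)$.

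Each clone has $\pi_\alpha\le D^{-4D}$, and no pair $(i,d_i)$ belongs to $\mathcal A$. Therefore
$$\sum_\alpha\pi_\alpha\le\sum_{\ell>M-h}\sigma_\ell+nD^{-4D}\le L+hs+nD^{-4D}=(1+o(1))L.$$
Proposition 1 completes the proof. ∎

*Proof of Theorem 1(b).* Fix any placement. A bit of File $i$ held by $j$ caches must be sent by the server whenever $B_i>aj$. Hence

$$\mathbb E[R]\ge\sum_i\ \operatorname*{avg}_{\text{bits of File }i}\ \pi_i\big(\text{number of copies of the bit}\big). \tag{8}$$

Put $\sigma=\sigma_{M+1}\le s$ and $F_i(j)=\sum_{l\ge j}\min\{\pi_i(l),\sigma\}$. We claim that, uniformly over light $i$ and all $j\ge0$,

$$F_i(j)\le(1+o(1))\pi_i(j). \tag{9}$$

If $aj\ge D/\ln D$, then Lemma 1(c) gives $\pi_i(l+1)\le D^{\gamma-1}(\ln D)\,\pi_i(l)$ for all $l\ge j$, and (9) follows. If $aj<D/\ln D$, then Lemma 1(b) gives
$$\pi_i(j)\ge\mathbb P\big(B_n\ge\lceil D/\ln D\rceil+1\big)\ge e^{-\mathrm O(D)}.$$
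In this case (9) holds because $F_i(j)\le J\sigma+2D^{-4D}=e^{-\Omega(D\ln D)}$.

Next, $F_i(j)\ge F_i(0)-j\sigma$ and $\sum_iF_i(0)=M\sigma+L$. Substitute these in (8), keep only the light files, and use the memory constraint. This gives

$$(1+o(1))\mathbb E[R]\ge\sum_{i\text{ light}}F_i(0)-M\sigma=L-\sum_{i\text{ heavy}}F_i(0).$$

By (7) and Lemma 3, the last sum is at most $hs+2nD^{-4D}=o(L)$. ∎

### C. Proof of Theorem 2

Here $k$ is constant and $D=\Theta(a)$. We first give a converse for data that has only one copy.

**Lemma 4.** Let $\bar\lambda=\Theta(1)$ and $\lambda_i'=\min\{\lambda_i,\bar\lambda\}$. For a given placement, let $z_i$ be the amount of File $i$ held by at most one cache. If $\sum_i\lambda_i'z_i\ge\nu_0m$ with $1/a\le\nu_0\le1$, then
$$\mathbb E[R]\ge na^{-\mathrm O(1)}e^{-aI(\nu_0)}.$$

*Proof.* Mark each request for File $i$ independently with probability $\lambda_i'/\lambda_i$. We use only the obligation to serve marked requests, whose rates are $\lambda_i'=\Theta(1)$.

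If at least $na^{-2}$ units are not stored at all, then $\mathbb E[R]=\Omega(na^{-2})$ and we are done. Otherwise, let $y_{iv}$ be the amount of File $i$ held by Cache $v$ and no other cache. The numbers $\sum_i\lambda_i'y_{iv}$ are $\mathrm O(1)$, and their average over $v$ is at least $\nu_0-\mathrm O(a^{-2})$. So $\Omega(ma^{-2})$ caches satisfy
$$\sum_i\lambda_i'y_{iv}\ge\nu_0-\mathrm O(a^{-2}).$$

Fix such a cache $v$ and write $y_i=y_{iv}$. Let $R_v$ be the amount of its exclusive data that the server sends. Different caches have disjoint exclusive data, so it suffices to prove $\mathbb E[R_v]\ge a^{-\mathrm O(1)}e^{-aI(\nu_0)}$.

Suppose the pieces with $y_i<a^{-4}$ have total size at least $a^{-2}$. In expectation, $\Omega(a^{-2})$ units of them are requested. The cache can deliver at most $a$ of these pieces, of total size at most $a^{-3}$. Hence $\mathbb E[R_v]=\Omega(a^{-2})$, which suffices.

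Otherwise, the set $A=\{i:y_i\ge a^{-4}\}$ satisfies $\sum_A\lambda_i'y_i\ge\nu'$ for some $\nu'\le\nu_0$ with $\nu'=\nu_0-\mathrm O(a^{-2})$. Let $W=\sum_A\lambda_i'$, so that $W\ge\nu'$. Let $X\sim\mathrm{Bin}(r,W/r)$ count the marked requests for files in $A$. Put
$$W_0=\min\{W,a\nu'\},\qquad t=\lceil W_0/\nu'\rceil+1\le a+1 .$$
Then $\nu'\max\{1,t-2\}\le W_0\le\nu't$. Since $I(\theta x)\le I(x)+\ln(1/\theta)$ for $\theta\le1$, and $I(\nu_0)\le\ln a$, we obtain
$$tI(W_0/t)\le tI(\nu')+\mathrm O(1)\le aI(\nu_0)+\mathrm O(\ln a).$$
Lemma 1(b) and monotonicity in the mean now give $\mathbb P(X\ge t)\ge a^{-\mathrm O(1)}e^{-aI(\nu_0)}$. It remains to bound $R_v$ on this event.

If $W\ge a\nu'$, then $t=a+1$. Some marked request for a file in $A$ receives nothing from Cache $v$, so $R_v\ge a^{-4}$.

If $W<a\nu'$, condition on $X=x\ge t$. The $x$ requests need a total amount of exclusive data whose expectation is at least $x\nu'/W$. The cache supplies at most one unit, and the server's transmission supplies at most $xR_v$. Therefore
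$$\mathbb E[R_v\mid X=x]\ge\frac{\nu'}W-\frac1x\ge\frac1{t-1}-\frac1t\ge\frac1{(a+1)^2}.\qquad∎$$

*Proof of the lower bounds.* Let $Z_0$ and $Z_1$ be the total amounts of data with no copy and with exactly one copy. Every file is requested with probability $\Omega(1)$, so $\mathbb E[R]=\Omega(Z_0)$.

**Case (a).** By (3), there are $n_*=\Theta(na^{-1/\beta})$ files with $\lambda_i>2a$. Each has $\pi_i(1)=1-o(1)$. If half of their data has at most one copy, (8) gives $\mathbb E[R]=\Omega(n_*)$. Otherwise $n_*/2$ units have at least two copies. Since $M=n$, this forces $Z_0\ge n_*/2$.

**Case (b).** We may assume $Z_0<n/a$. The memory constraint gives $2Z_0+Z_1\ge(2-\kappa)n$, so $\sum z_i\ge(2-\kappa-o(1))n$. Take $\bar\lambda=\lambda_{\lceil(\kappa-1)n\rceil}$ if $\kappa>1$, and $\bar\lambda=\lambda_n$ if $\kappa=1$. The sum $\sum\lambda_i'z_i$ is smallest when this data belongs to the least popular files. It is therefore at least $(\nu-o(1))m$, and Lemma 4 applies.

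**Case (c).** Put $\Lambda=a^{1-\tau/2}$. There are $n_*=\Theta(n\Lambda^{-1/\beta})$ files with $\lambda_i>\Lambda$. By (2), each has $\pi_i(2)\ge e^{-(\tau+o(1))a\ln a}$. If half of their data has at most two copies, (8) finishes the proof.

Otherwise $n_*/2$ units have at least three copies. Since $M=2n$, this forces $Z_0+Z_1\ge n_*/4$. If $\tau=1$, use (8) with $\pi_n(1)=e^{-(1+o(1))a\ln a}$. If $\tau<1$, then $(1-\tau/2)/\beta=\tau$, so $n_*=\Theta(na^{-\tau})$. Lemma 4 then applies with $\bar\lambda=\lambda_n$ and $\nu_0=\Theta(a^{-\tau})$, for which $I(\nu_0)=\tau\ln a+\mathrm O(1)$. ∎

*Proof of the upper bounds.*

**The case $\kappa=1$.** We store each selected file once. If a pool receives more than $a$ requests, the server sends all of its $\mathrm O(a)$ files.

If $\beta=0$, store every file. Each pool has rate at most $\rho(a+1)$. Lemma 1(a) gives $\mathbb E[R]\le ne^{-a(I(\rho)-o(1))}$, and here $\nu=\rho$.

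If $\beta>0$, leave to the server the $\Theta(na^{-1/\beta})$ files with $\lambda_i>(1-\rho)a/2$. More than $ak$ files are omitted, so the rest can be dealt cyclically with at most $ak$ per pool. Dealing them in decreasing order of rate gives each pool rate at most $((1+\rho)/2+o(1))a$. Thus $\mathbb E[R]=\mathrm O(na^{-1/\beta})+ne^{-\Omega(a)}$.

**The case $1<\kappa\le2$.** Clone at level $\Lambda=a^{1/2}$ in case (b), and at level $\Lambda=a^{1-\tau/2}$ in case (c). In both cases $\Lambda\le D^{2/3}$. The number of items is $n'=n+\mathrm O(n\Lambda^{-1/\beta})$, or $n'=n$ if $\beta=0$.

Give one copy to each of the $2n'-M$ least popular files, and two copies to every other item. This uses exactly $M$ slots. There are $(2-\kappa+o(1))n$ single items. Since $\kappa>1$, they have rate $\mathrm O(1)$ and are not cloned. Lemma 2 therefore applies, with $g=1$ and a suitable constant $C$. By (4),

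$$\mu=\nu+o(1)\ \text{ in case (b)},\qquad \mu=\mathrm O(\Lambda^{-1/\beta}+1/a)=\mathrm O(a^{-\tau})\ \text{ in case (c)}.$$

Join two pools if they share an item. This graph has degrees $\mathrm O(a)$. Every removed item is enclosed by a connected overloaded set, namely $N(S)$ for its minimal violator $S$. A set of $u$ pools encloses $\mathrm O(au)$ items. By (P3),

$$\mathbb E[R]\le2ne^{-\sqrt n}+n\sum_{u\ge1}a^{\mathrm O(u)}\max_{U\text{ small},\,|U|=u}\mathbb P(U\text{ is overloaded}). \tag{10}$$

By (P2), a small set of $u$ pools has $\lambda(E(U))\le\mu au+Ku\Lambda$. For $u=1$ the second term is absent, because one pool cannot enclose a replicated item.

In case (b), Lemma 1(a) bounds the probability in (10) by $e^{-au(I(\nu)-o(1))}$, uniformly in $u$. Summing gives $\mathbb E[R]\le ne^{-(1-o(1))aI(\nu)}$.

In case (c), it gives the bound $(\mathrm O(a^{-\tau}))^a$ for $u=1$, and $(\mathrm O(a^{-\tau/2}))^{au}$ for $u\ge2$. Summing gives $\mathbb E[R]\le ne^{-(\tau-o(1))a\ln a}$. ∎
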